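# How Many Forward Passes Does Denoising Anomaly Detection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser trained at one noise scale can flag anomalies by the size of its correction. The correction is small near the data, but also wherever the pulls of distant observations cancel. We determine how many forward passes are needed to control these blind spots. Suppose the data occupy $N$ cells of $\mathbb R^d$ at the noise scale, so that an exact distance test accepts a volume of order $N$. We prove that $\lceil (d-1)/4\rceil$ passes are necessary and sufficient to guarantee accepted volume $N^{1+o(1)}$ for every compactly supported distribution. One clean pass followed by independent noisy passes attains the bound. The lower bound covers every adaptive, randomized detector that tolerates a fixed, arbitrarily small network error. In particular, a single pass suffices exactly up to dimension five. For unweighted training sets, we determine the number of passes exactly unless $d\equiv3\pmod 4$, and to within one otherwise. We also show that feature-wise noise calibration within a bounded range cannot remove the need for order $d$ independent noisy passes.

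## 1 Introduction

An anomaly detector should accept most normal observations and as little else as possible. Without anomaly labels, a standard measure of the second goal is the volume it accepts (Scott & Nowak, 2006; Clémençon & Thomas, 2018). This volume controls the miss rate against every anomaly distribution with bounded density. For a neural detector, the cost of a decision is its number of forward passes.

Detectors based on denoising score matching (DSM) spend this budget in different ways. K-DSM (Livernoche et al., 2026) calibrates the noise of each feature and then uses one pass on the clean input. DenoiserAD (Hirth et al., 2026) uses fifteen noisy passes. Their benchmark results are close, which leaves a basic question open: can one well-calibrated pass be enough, and what do further passes buy?

The difficulty is cancellation. The ideal correction is an average of displacements toward the data, so it can vanish far from every observation. Each resulting blind spot is thin, but there can be many more blind spots than observations. We resolve the competition between their number and their thickness. The paper makes four contributions.

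- **The exact number of passes.** Nearly linear accepted volume is achievable with $k$ passes if and only if $d\le4k+1$. One pass suffices exactly up to dimension 5, and fifteen exactly up to dimension 61.
- **The cost of using fewer.** In the first failing dimension, the optimal worst-case volume is $N^{1+1/d+o(1)}$. In general its exponent is of order $1+d/k$.
- **Unweighted training sets.** Here $k$ passes succeed for $d\le4k+2$ and fail for $d\ge4k+4$. There are $n$ points in $\mathbb R^8$ whose exact score norm accepts volume at least $n^{4/3-o(1)}$ far from the data.
- **A limit on calibration.** When $d\ge112k+11$, one distribution defeats the $k$-pass residual test for all feature-wise noise scales in a given range simultaneously.

## 2 Denoising Detectors with a Budget of Passes

**Denoising score matching.** Let $P$ be a compactly supported distribution on $\mathbb R^d$, with $d\ge2$. Training corrupts $X\sim P$ by $DZ$, where $Z\sim\mathcal N(0,I)$ and $D$ is a positive diagonal matrix. Except in Section 4.3, we measure each feature in units of its noise, so $D=I$. The posterior at $x$ is

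$$\mu_x(dy)\propto e^{-|x-y|^2/2}P(dy).$$

Write $T(x)$ for its mean and $\Sigma_x=\nabla T(x)$ for its covariance. The DSM minimizer is the score of the smoothed distribution (Vincent, 2011),

$$f(x)=T(x)-x.$$

### 2.1 Detectors and Accepted Volume

Let $N(P)$ be the number of cubes of the unit grid with positive mass. It is comparable to the volume of the unit neighborhood of the support, which is the region accepted by an exact distance test.

Fix an error tolerance $\eta>0$ and a false alarm level $\tau\in(0,1)$. A *network* for $P$ is a measurable field $g$ with $|g-f|\le\eta$ everywhere.

A *$k$-pass detector* is a measurable randomized rule that chooses offsets $v_1,\dots,v_k$ in turn, receives the answers $g(x+v_i)$, and then accepts or rejects the input $x$. Each offset may depend on the earlier answers. The rule sees $x$ and $P$ only through the answers. This model includes clean scoring, noisy reconstruction, finite-difference probes of the Jacobian, and iterated denoising.

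A detector is *valid* if it accepts $X\sim P$ with probability at least $1-\tau$ for every $P$ and every network. Its *accepted volume* is

$$\mathrm{Vol}=\int_{\mathbb R^d}\Pr(x\text{ is accepted})\,dx .$$

Let $\beta(d,k)$ be the infimum of the exponents $\beta$ for which some valid $k$-pass detector has $\mathrm{Vol}\lesssim N(P)^\beta$ for all $P$ and $g$. Define $\beta_{\rm eq}(d,k)$ in the same way for empirical distributions of $n$ points, with $n$ in place of $N(P)$. Constants in $\lesssim$ may depend on the dimension, the detector and fixed parameters, but never on $P$.

### 2.2 The Residual Test

The *residual test* takes $v_1=0$ and independent standard Gaussian offsets $v_2,\dots,v_k$. It accepts when

$$\max_{i\le k}|g(x+v_i)|\le t .$$

For $k=1$ this is the scoring rule of K-DSM. The threshold $t=\eta+6dk/\tau$ makes the test valid (Appendix A).

### 2.3 Analysis of the Number of Passes

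**Theorem 1 (Exact number of passes).** *We have $\beta(d,k)=1$ if $d\le4k+1$, and $\beta(d,k)>1$ otherwise. Moreover,*

$$\beta(4k+2,k)=1+\frac1{4k+2},\qquad \frac d{8k+2}\le\beta(d,k)\le\Big\lceil\frac d{2k+1}\Big\rceil .$$

*The residual test attains all the upper bounds.*

*Proof sketch.* A blind spot between observations at distances $R_1$ and $R_2$ has thickness about $(R_1R_2)^{-1}$. Each further pass supplies another such factor. We show that there are at most about $N(R_1R_2)^\kappa$ such spots, where

$$\kappa=\max\Big\{\frac{ab}{a+b}:a,b\in\mathbb Z_{\ge0},\ a+b=d-1\Big\},$$

and that this exponent is attained. The condition $\kappa\le k$ is equivalent to $d\le4k+1$. The count rests on an approximate orthogonality, across scales, between the spots that share one endpoint and those that share the other. Appendices A–D prove the upper bounds, and Section 4 proves the lower bounds.

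**Theorem 2 (Unweighted training sets).** *We have $\beta_{\rm eq}(d,k)=1$ for $d\le4k+2$, and $\beta_{\rm eq}(d,k)\ge1+1/(2k+1)$ for $d\ge4k+4$. In every dimension, $\beta_{\rm eq}(d,k)\ge d/(8k+2)$.*

For the residual test, the lower bounds in both theorems hold with the exact field $g=f$ and every fixed $t>0$. These theorems fix the noise before the data. The next allows it to be chosen afterward.

**Theorem 3 (Calibration cannot replace passes).** *Fix $t>0$ and $0<\sigma_-\le\sigma_+$, and let $d\ge112k+11$. There are distributions with arbitrarily large $N=N(P)$ on which the $k$-pass residual test with the exact field has*

$$\mathrm{Vol}\gtrsim N^{1+1/(84k+3)}$$

*for every diagonal $D$ with entries in $[\sigma_-,\sigma_+]$.*

*Proof sketch.* We build blind spots that are insensitive, to first order, to the noise scales. A small number of copies then covers all choices of $D$. Section 4.3 gives the proof.

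## 3 Related Work

**Denoising and score-based detection.** Vincent (2011) and Alain & Bengio (2014) relate denoising corrections to the score, which vanishes at every critical point of the density. Mahmood et al. (2021) combine score norms from several noise levels. Livernoche et al. (2026) bound the error in estimating $f$ and derive a ranking guarantee, assuming that the ideal score separates anomalies from normal points. Our results concern the set on which this separation fails. Zhou et al. (2026) exclude critical points from a shell around a regular data manifold. We know of no earlier distribution-free comparison between the accepted volume of a denoising detector and that of a distance test.

**Critical points and proximity structures.** Work on Gaussian mixtures bounds the number of modes or critical points (Améndola et al., 2020; Nguyen, 2026). Such counts do not control the volume of a sublevel set of $|f|$. Erickson (2005) bounds three-dimensional Delaunay triangulations in terms of their spread, and our segment count is related in spirit.

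Several of our ingredients are classical. Points on orthogonal spheres are Lenz's configuration, which Edelsbrunner & Pach (2024) use to produce many critical simplices. Our weighted example uses the two families of spheres that envelop a torus, a Dupin cyclide. The map $x+T(x)$ is the parametrization of Minty (1962), and its use in bounding singular sets of monotone maps follows Alberti & Ambrosio (1999).

## 4 Worst-Case Data Distributions

### 4.1 From Blind Spots to Accepted Volume

Call $c$ a *spot* of radius $\rho$, codimension $q$ and thickness $\delta\le1$ if there is a $q$-dimensional subspace $E$ such that

$$|T(c+h)-c|\le\eta\quad\text{whenever } |h|\le\rho\text{ and }|\pi_Eh|\le\delta. \tag{1}$$

Here $\pi_E$ is the orthogonal projection. On this slab, the denoiser behaves as if all the data were at $c$.

**Lemma 1 (Spots are accepted).** *For every valid $k$-pass detector there is a radius $\rho$ with the following property. Suppose $P$ has $K$ spots with parameters $(\rho,q,\delta)$ whose balls of radius $\rho$ are disjoint, and that $q=0$ or $q+k\le d$. Then some rotation of $P$ has a network with $\mathrm{Vol}\gtrsim K\delta^{qk}$.*

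*Proof.* For $|u|\le\eta$, run the detector and answer each offset $v$ by $-u-v$. This is its run on input $0$ when $P$ is the point mass at $0$ and $g(z)=-u-z$. It therefore accepts with probability at least $1-\tau$. Draw $u$ uniformly from the ball of radius $\eta$. Choose $\rho\ge1+\eta$ so that, with probability at least $(1-\tau)/2$, the run accepts and all $|u+v_i|\le\rho$.

Rotate $P$ uniformly at random. Set $g(c+h)=-h$ on every slab (1), and $g=f$ elsewhere. This is a network. Its run on input $c+u$ coincides with the run above whenever all the vectors $u+v_i$ satisfy the slab conditions.

Fix $u$ and the detector's random choices, with all $|u+v_i|\le\rho$. For $q\ge1$, choose coordinates so that these vectors lie in the span of the first $k$ axes. The random subspace $E$ is distributed as the row space of a $q\times d$ Gaussian matrix $[G_1\ G_2]$, where $G_1$ has $k$ columns. The event $\|G_1\|\le\delta/\rho$ has probability $\gtrsim\delta^{qk}$. The independent event $G_2G_2^\top\succeq I$ has positive probability, since $d-k\ge q$. Together they imply $|\pi_E(u+v_i)|\le\delta$ for all $i$. For $q=0$ this condition is automatic. Integrating over $u$ and summing over the spots bounds the mean of $\mathrm{Vol}$ over rotations. ∎

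The residual test needs neither a rotation nor a network error. Suppose $\{|f|\le t\}$ contains $K$ disjoint sets of bounded diameter, each of volume at least $V$. A noisy query from one of these sets lands in the same set with probability $\gtrsim V$, so

$$\mathrm{Vol}\gtrsim KV^k. \tag{2}$$

Spots with $\eta=\rho=t/2$ give $V\gtrsim\delta^q$.

### 4.2 Lower Bounds in Theorems 1 and 2

Equally weighted atoms placed sufficiently far apart are spots with $q=0$. Hence $\beta\ge1$ and $\beta_{\rm eq}\ge1$. In the next two constructions, $\rho$ and $\eta$ are fixed, $n\to\infty$, and $s=\log n$.

**A sphere and its axis.** Let $d\ge4k+2$, $a=\lfloor(d-1)/2\rfloor$ and $b=d-1-a$, so that $1/a+1/b=1/\kappa$. Put

$$R=sn^{1/b},\qquad S=2sn^{1/a}\ge2R,\qquad G(u)=\sqrt{S^2+|u|^2}.$$

We place two families of atoms in $\mathbb R^{a+1}\times\mathbb R^b$ and give each atom a radius.

- Red atoms are $(\omega,0)$, where $\omega$ ranges over a maximal $s$-separated subset of the sphere $|\omega|=S$. Their radius is $R$.
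- Blue atoms are $(0,u)$, where $u$ ranges over a maximal $(sS/R)$-separated subset of the ball $|u|\le S$. Their radius is $G(u)-R\in[S/2,2S]$.

Each family has $\Theta(n)$ atoms. An atom $y$ of radius $r$ receives mass proportional to $r^{-1}e^{r^2/2}$. Its posterior weight at $z$ is then proportional to $r^{-1}e^{-\Pi_y(z)/2}$, where $\Pi_y(z)=|z-y|^2-r^2$.

For every red $y=(\omega,0)$ and blue $y'=(0,u)$, both $\Pi_y$ and $\Pi_{y'}$ vanish at

$$c=y+R\nu,\qquad \nu=(y'-y)/G(u).$$

At this point, another red atom $(\tilde\omega,0)$ has

$$\Pi=\big(1-R/G(u)\big)|\tilde\omega-\omega|^2\ge\tfrac s2|\tilde\omega-\omega|.$$

Since $\nabla^2G\succeq I/(3S)$ on $|u|\le S$, another blue atom $(0,\tilde u)$ has

$$\Pi=2R\big[G(\tilde u)-G(u)-\nabla G(u)\cdot(\tilde u-u)\big]\ge\tfrac R{3S}|\tilde u-u|^2\ge\tfrac s3|\tilde u-u|.$$

Moving $z$ by at most $\rho$ changes the difference of $\Pi$ between two atoms by at most $2\rho$ times their distance. So, for large $n$ and throughout $|z-c|\le\rho$, every other atom has weight at most $4e^{-s^2/12}$ relative to the chosen atom of its color. Thus the balls of different pairs are disjoint, and all other atoms together change $T$ by $o(1)$.

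At $c+h$, the weight of $y'$ relative to $y$ is $e^{G(u)\nu\cdot h}R/(G(u)-R)$. Consequently

$$|T(c+h)-c|\le R\,\big|e^{G(u)\nu\cdot h}-1\big|+o(1).$$

We obtain $\Theta(n^2)$ spots of codimension one and thickness $\delta\asymp(RS)^{-1}$. By Lemma 1,

$$\mathrm{Vol}\gtrsim n^2(RS)^{-k}=n^{2-k/\kappa-o(1)}.$$

At $d=4k+2$ we have $k/\kappa=1-1/d$, and $\kappa$ increases with $d$. Hence $\beta(d,k)\ge1+1/(4k+2)$ for all $d\ge4k+2$.

**Orthogonal spheres.** Let $m\ge2$, $a\ge k$ and $m(a+1)\le d$. In each of $m$ orthogonal subspaces of dimension $a+1$, take a maximal $s$-separated subset of the centered sphere of radius $R=sn^{1/a}$. Give these $\Theta(n)$ points equal mass.

Choose one point $y_i$ from each sphere and put $c=m^{-1}\sum_iy_i$. For any $\tilde y$ on the $i$th sphere,

$$|c-\tilde y|^2-|c-y_i|^2=|\tilde y-y_i|^2/m.$$

As before, the balls around different centers are disjoint, and on each ball the unchosen points change $T$ by $o(1)$. At $c+h$ the chosen points have weights proportional to $e^{y_i\cdot h}$. Let $E$ be the span of their differences. If $|\pi_Eh|\le\delta\le R^{-2}$, then $|T(c+h)-c|\lesssim R^2\delta+o(1)$. This gives $\Theta(n^m)$ spots of codimension $m-1$ and thickness $\asymp R^{-2}$, so

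$$\beta(d,k)\ge\beta_{\rm eq}(d,k)\ge m-\frac{2k(m-1)}a .$$

The choice $m=2$, $a=2k+1$ gives $1+1/(2k+1)$ for $d\ge4k+4$. For $d\ge8k+2$, the choice $a=4k$, $m=\lfloor d/(4k+1)\rfloor$ gives $(m+1)/2\ge d/(8k+2)$. For smaller $d$, that bound is below one. This proves the lower bounds in Theorems 1 and 2. ∎

### 4.3 Feature-Wise Calibration: Proof of Theorem 3

We work in the original coordinates. Passing to noise units changes distances, volumes and $N(P)$ only by constant factors.

**One feature.** The functions

$$\psi_\pm(x)=4x\pm\sqrt{1-12x^2}$$

have positive derivatives on $|x|\le1/10$. Let $I_\pm$ be their ranges there. Direct calculation gives

$$\psi_++\psi_-=8x,\qquad(\psi_+-x)\psi_+'+(\psi_--x)\psi_-'=0. \tag{3}$$

For a reference variance $\gamma_0\in[\sigma_-^2,\sigma_+^2]$, define $V_\pm$ on $I_\pm$ by $V_\pm'(\psi_\pm(x))=(x-\psi_\pm(x))/\gamma_0$.

Let $|x|\le1/20$ and let $\gamma$ be close to $\gamma_0$. The function $y\mapsto V_\pm(y)+(x-y)^2/(2\gamma)$ is uniformly convex, since its second derivative is $1/(\gamma_0\psi_\pm')+1/\gamma-1/\gamma_0$. Its minimizer $y_\pm(x,\gamma)$ is interior and solves $y+\gamma V_\pm'(y)=x$. At $\gamma=\gamma_0$, this gives $y_\pm=\psi_\pm$ and $\partial_\gamma y_\pm=(\psi_\pm-x)\psi_\pm'/\gamma_0$. By (3),

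$$y_++y_-=8x+O(|\gamma-\gamma_0|^2). \tag{4}$$

Let $P_\pm$ have density proportional to $e^{-R^2V_\pm(y/R)}$ on $RI_\pm$. By Laplace's method, its posterior mean at $Rx$ under noise variance $\gamma$ is $Ry_\pm(x,\gamma)+o(1)$ as $R\to\infty$, uniformly in these parameters.

**One copy.** Put $a=28k+1$, so that $d\ge4a+7$. Use four blocks of $a$ features and seven auxiliary features. Any remaining features are identically zero, and we restrict them to a small fixed ball when counting volume. Fix a reference variance for each block feature, and a large constant $\Gamma$.

Let $w_1,\dots,w_8\in\{\pm1\}^7$ be the rows of a Hadamard matrix with its all-ones column deleted. They are affinely independent and sum to zero. Mix eight components equally, one for each choice of a block and a sign. In component $j$, the features of its block are independent with laws $P_\pm$ of that sign, the other blocks are zero, and the auxiliary features equal $\Gamma R^2w_j$.

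Suppose each block feature has noise variance within $(\Gamma R)^{-1/2}$ of its reference. Consider a query $(x,z)$ with $x\in[-R/20,R/20]^{4a}$ and $z\in\mathbb R^7$. Up to a common term, the log posterior weights of the components are

$$A_j(x)+\Gamma R^2\,w_j\cdot D_{\rm aux}^{-2}z,\qquad |A_j(x)|\le CR^2,$$

with $C$ independent of $\Gamma$. They are equal at a unique point $z^*(x)=O(1/\Gamma)$. If $|z-z^*(x)|\le\Gamma^{-3}R^{-4}$, every weight is $1/8+O(\Gamma^{-2}R^{-2})$. The correction in the auxiliary features is then $O(1/\Gamma)$. By (4), the correction in each block feature is $O(1/\Gamma)+o(1)$. For large $\Gamma$ and $R$, we therefore have $|f|\le t/2$.

This region has volume $\gtrsim R^{-28}$ above each of $\Theta(R^{4a})$ unit cubes in $x$. By (2), $\mathrm{Vol}\gtrsim R^{4a-28k}=R^{3a+1}$. The copy occupies $O(R^a)$ cubes.

**All noise scales.** A net of $O(R^{2a})$ reference vectors covers $[\sigma_-^2,\sigma_+^2]^{4a}$ to the required accuracy. Mix one copy for each. Translate the copies so far apart that, on the regions above, the other copies change $f$ by at most $t/2$ for every admissible $D$. Then $N(P)\lesssim R^{3a}$, while every $D$ gives $\mathrm{Vol}\gtrsim R^{3a+1}$. ∎

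## 5 Conclusion

A fixed-noise denoiser can match the volume exponent of an exact distance test on every compactly supported distribution, and the price is $\lceil(d-1)/4\rceil$ forward passes. Independent noisy passes are optimal for this purpose. In high dimension, a comparable guarantee for single-pass scoring must use assumptions on the data or on how the network departs from the DSM solution.

**Limitations.** The results are worst-case statements in fixed dimension, with fixed decision rules and large constants. They assume a uniformly accurate network and do not analyze training. The benchmark is distance to the support, since scores are nearly blind to the masses of isolated components (Wenliang & Kanagawa, 2020). The lower bound for arbitrary detectors uses $\eta>0$, although the one for the residual test does not. The examples in dimensions $4k+2$ and $4k+3$ use very unequal masses, and for unweighted training sets the case $d=4k+3$ remains open. Theorem 3 covers only the residual test, and its constant is not optimized.

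## References

G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *JMLR*, 15, 2014.

G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift*, 230, 1999.

C. Améndola, A. Engström, and C. Haase. Maximum number of modes of Gaussian mixtures. *Information and Inference*, 9, 2020.

S. Clémençon and A. Thomas. Mass volume curves and anomaly ranking. *Electronic Journal of Statistics*, 12, 2018.

H. Edelsbrunner and J. Pach. Maximum Betti numbers of Čech complexes. *Symposium on Computational Geometry*, 2024.

J. Erickson. Dense point sets have sparse Delaunay triangulations. *Discrete & Computational Geometry*, 33, 2005.

M. Hirth, L. Koberg, N. Jazdi, and E. Kasneci. Denoising without diffusion: Fixed-noise denoiser anomaly detection in tabular data. *ICML*, 2026.

V. Livernoche, J. Zan, and R. Rabbany. Kurtosis-guided denoising score matching for tabular anomaly detection. Revised manuscript; see arXiv:2605.06955, 2026.

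A. Mahmood, J. Oliva, and M. Styner. Multiscale score matching for out-of-distribution detection. *ICLR*, 2021.

G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

H. D. Nguyen. Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531, 2026.

C. Scott and R. Nowak. Learning minimum volume sets. *JMLR*, 7, 2006.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23, 2011.

L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

X. Zhou, J. Zhang, and S. J. Wright. An optimization framework for denoising generation. arXiv:2611.22202, 2026.

# Appendix

## A Validity and Reduction to a Weighted Count

Since $\nabla T\succeq0$, the map $T$ is monotone: $(x-x')\cdot(T(x)-T(x'))\ge0$.

**Validity.** The identity $f(X+Z)=-\mathbb E[Z\mid X+Z]$ gives $\mathbb E|f(X+Z)|^2\le d$. Monotonicity gives

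$$f(X)\cdot Z\le|f(X+Z)||Z|+|Z|^2 .$$

Taking positive parts and expectations yields $\mathbb E|f(X)|\le2d\sqrt{2\pi}<6d$. By Markov's inequality and a union bound, $t=\eta+6dk/\tau$ is a valid threshold.

**Volume.** Let $\mathcal A=\{|f|\le t+\eta\}$, which is compact because $T$ is bounded. For each grid cube $Q$, let $\alpha_Q$ be the volume of $\mathcal A\cap Q$. For $x\in Q$ we have $\Pr(x+Z\in\mathcal A)\le(\varphi*\alpha)_Q$, where $\varphi_m$ is the maximum of the Gaussian density on $m+[-1,1]^d$. The sequence $\varphi$ is summable, so the inequalities of Hölder and Young give

$$\mathrm{Vol}\le\sum_Q\alpha_Q(\varphi*\alpha)_Q^{k-1}\lesssim\sum_Q\alpha_Q^k.$$

The map $x+T(x)=2x+f(x)$ is injective and has Jacobian $J(x)=\det(I+\Sigma_x)$. It sends $\mathcal A\cap Q$ into a set of bounded diameter. Hence $\alpha_Q\lesssim1/J(x_Q)$, where $x_Q$ minimizes $J$ on $\mathcal A\cap\overline Q$.

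Split the cubes by their indices modulo 4. It then suffices to bound

$$\mathcal S(\mathcal X)=\sum_{x\in\mathcal X}J(x)^{-k}$$

for finite 3-separated sets $\mathcal X\subset\mathcal A$. From now on, $N$ denotes $N(P)$ for Theorem 1 and $n$ for Theorem 2.

## B Geometry of the Posterior

### B.1 Approximate Monotonicity and Posterior Widths

Let $F(x)=\log\int e^{x\cdot y-|y|^2/2}P(dy)$, and define the convex set

$$\Delta_L(x)=\{z:F(x')-F(x)\ge z\cdot(x'-x)-L\text{ for all }x'\}.$$

Adding two of the defining inequalities gives

$$(x-x')\cdot(z-z')\ge-2L\qquad\text{for }z\in\Delta_L(x),\ z'\in\Delta_L(x'). \tag{5}$$

We have $F(x')-F(x)=\log\int e^{(x'-x)\cdot y}\mu_x(dy)$. By Jensen's inequality, $\Delta_L(x)$ therefore contains the mean of every probability measure bounded above by $e^L\mu_x$.

Let $U=Y-T(x)$ with $Y\sim\mu_x$, and put $\mathcal Z_x=\{\mathbb E[\psi(Y)U]:|\psi|\le1\}$. This symmetric convex set has support function $v\mapsto\mathbb E|v\cdot U|$. Reweighting $\mu_x$ by $1+(\psi-\mathbb E\psi)/2\in[0,2]$ shows that

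$$T(x)+\tfrac12\mathcal Z_x\subset\Delta_1(x). \tag{6}$$

Let $B$ be the unit ball. John's theorem for symmetric convex bodies gives a centered ellipsoid $E_x$ with $d^{-1/2}E_x\subset\mathcal Z_x+B\subset E_x$. Denote its semiaxes by $\ell_1\ge\dots\ge\ell_d\ge1$ and their directions by $e_1,\dots,e_d$. Comparing support functions gives

$$\mathbb E|e_r\cdot U|\le\ell_r,\qquad\sum_r\ell_r^2(v\cdot e_r)^2\le2d\,v^\top(I+\Sigma_x)v. \tag{7}$$

Fix $j\in\{1,\dots,d\}$. For powers of two $\Lambda,\ell\ge1$, the *class* $(\Lambda,\ell)$ consists of the points of $\mathcal X$ with $\|I+\Sigma_x\|\in[\Lambda,2\Lambda)$ and $\ell_j\in[\ell,2\ell)$. By (7), the $r$th largest eigenvalue of $I+\Sigma_x$ is at least $\ell_r^2/(2d)$. So in a nonempty class,

$$\Lambda\gtrsim\ell^2,\qquad J(x)\gtrsim\Lambda\ell^{2(j-1)}. \tag{8}$$

### B.2 Packing and Witnesses

**Lemma 2 (Local packing).** *A ball of radius $\ell$ contains $O(\ell^{d-j})$ points of the class.*

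*Proof.* To each point attach the set $x+T(x)+\frac12\big((\mathcal Z_x+B)\cap\ell B\big)$. These sets have volume $\gtrsim\ell^j$ and lie in one ball of radius $O(\ell)$. If two of them meet, then (5) and (6) give $|x-x'|^2\le2+|x-x'|$. This forces $|x-x'|\le2$, so $x=x'$. Comparing volumes proves the claim. ∎

Put $L=\log(2dN\Lambda)>1$. Call a cube $Q$ *heavy at $x$* if $\mu_x(Q)\ge e^{-L}$. The conditional mean $y_Q(x)$ of a heavy cube lies in $\overline Q\cap\Delta_L(x)$.

**Lemma 3 (Few witnesses).** *Each point $x$ of the class has a convex combination $p=\sum_Q\theta_Qy_Q(x)$ over at most $j$ heavy cubes such that*

$$|p-x|\lesssim\ell,\qquad\sum_Q\theta_Q|y_Q(x)-p|^2\lesssim\Lambda .$$

*Two points that use the same cubes are at distance $O(\ell L)$.*

*Proof.* The cubes that are not heavy have total posterior mass at most $1/(2d\Lambda)$, and $\mathbb E|U|^2\le2d\Lambda$. By Cauchy–Schwarz, the conditional mean $\bar y$ over all heavy cubes satisfies $|\bar y-T(x)|\le2$.

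Consider probability vectors $\theta$ on the heavy cubes satisfying $e_r\cdot\sum_Q\theta_Qy_Q=e_r\cdot\bar y$ for $r<j$. Among them, minimize the linear cost

$$\sum_Q\theta_Q\Big(\ell^{-1}\sum_{r\ge j}|e_r\cdot(y_Q-T(x))|+\Lambda^{-1}|y_Q-T(x)|^2\Big).$$

The normalized posterior weights are feasible. Their cost is $O(1)$ by (7) and Jensen's inequality. There are $j$ equality constraints, so some minimizer has at most $j$ nonzero entries. It satisfies both bounds, because $|T(x)-x|\lesssim1$ and a mean minimizes squared deviation.

Now suppose $x$ and $x'$ use the same cubes. Applying the coefficients of $x$ to the means $y_Q(x')$ gives a point of $\Delta_L(x')$ within $O(\ell)$ of $x$. Likewise, $\Delta_L(x)$ has a point within $O(\ell)$ of $x'$. By (5), $|x-x'|^2\le2L+O(\ell)|x-x'|$. ∎

Let $s=C_1\ell L$ with $C_1$ a large constant, and let $\mathcal Y$ be a maximal $s$-separated subset of the class. Lemmas 2 and 3, together with (8), give

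$$|\mathcal Y|\le N^j,\qquad\mathcal S(\text{class})\lesssim|\mathcal Y|\,L^d\,\Lambda^{-k}\,\ell^{\,d-j-2k(j-1)}. \tag{9}$$

## C Counting Balanced Segments

**Lemma 4 (Segment bound).** *Let $R_1,R_2\ge2$. Consider a finite family of items $e=(x,y_1,y_2)$ in $\mathbb R^d$ with the following properties.*

1. *The points $x$ of distinct items are at distance at least 1, and $|x-y_i|\le R_i$.*
2. *Each item has a convex combination $p=\theta_1y_1+\theta_2y_2$ with $|p-x|\le1$.*
3. *Each endpoint $y_i$ has one of $N$ labels. Endpoints with equal labels are at distance at most 1.*
4. *Any two items satisfy $(x-x')\cdot(z-z')\ge-1$ for all $z\in[y_1,y_2]$ and $z'\in[y_1',y_2']$.*

*For every $\epsilon>0$ and all integers $a_1,a_2\ge0$ with $a_1+a_2=d-2$, the number of items is*

$$\lesssim N(R_1R_2)^\epsilon\max\{R_1^{a_1},R_2^{a_2}\}. \tag{10}$$

*In particular, it is $\lesssim N(R_1R_2)^{\kappa+\epsilon}$.*

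*Proof.* We choose a large constant $M$ in Step 3 and a small constant $\zeta=\zeta(M)<1$ in Step 4, and put $H=10/\zeta$. Distances and displacements between items refer to their points $x$.

Only $O(N)$ items have $\min_i|p-y_i|\le H$, by properties 1–3. Discard them. The remaining items have $\theta_1,\theta_2>0$ and $|y_2-y_1|\ge H$. After splitting the family into a bounded number of parts, we may assume that all directions $(y_2-y_1)/|y_2-y_1|$ lie within $\zeta$ of one unit vector $\nu$.

Two items are *$i$-neighbors* if their $i$th endpoints have the same label. An $i$-neighbor $e'$ of $e$ is *later* if $\theta_i'\ge\theta_i$.

**Step 1: neighbors are displaced transversally.** Let $e\ne e'$ be 1-neighbors and $v=x'-x$. Property 4 with $z=y_2$ and $z'=y_1'$ gives $v\cdot(y_2-y_1)\le1+|v|\le2|v|$. Thus $v\cdot\nu\le(2/H+\zeta)|v|$. Exchanging $e$ and $e'$, we obtain

$$|v\cdot\nu|\le2\zeta|v|. \tag{11}$$

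The same holds for 2-neighbors.

**Step 2: orthogonality across scales.** Let $e'$ be a later 2-neighbor of $e$, and let $e''$ be any 1-neighbor of $e$. Put $v=x'-x$ and $w=x''-x$. Since $\theta_1'\le\theta_1$, the point $z'=y_2'+(p'-y_2')/\theta_1$ lies on $[y_1',y_2']$. Moreover,

$$\theta_1(z'-y_1'')=p'-p-\theta_2(y_2'-y_2)+\theta_1(y_1-y_1'')=v+\xi,\qquad|\xi|\le3.$$

Property 4 for $e'$ and $e''$ gives $(v-w)\cdot(v+\xi)\ge-1$. Hence $v\cdot w\le|v|^2+3|v|+3|w|+1$, and

$$v\cdot w\le\zeta|v||w|\qquad\text{if }|v|\ge H\text{ and }|w|\ge H|v|. \tag{12}$$

The same holds with the indices 1 and 2 exchanged.

**Step 3: counting at small scales.** Let $r_m=HM^m$. Call an item *$i$-wide at level $m\ge1$* if it has $a_i+1$ later $i$-neighbors whose displacements $v_1,\dots,v_{a_i+1}$ satisfy

$$|v_h|\le r_m,\qquad\operatorname{dist}\big(v_h,\operatorname{span}(v_1,\dots,v_{h-1})\big)\ge r_{m-1}\qquad\text{for all }h.$$

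Let $\mathcal G$ be a set of mutual $i$-neighbors of diameter at most $r_m$, none of which is $i$-wide at any level up to $m$. We claim that

$$|\mathcal G|\lesssim(1+\operatorname{diam}\mathcal G)^{a_i+\epsilon}. \tag{13}$$

For $m=0$, property 1 bounds $|\mathcal G|$ by a constant. For $m\ge1$, take the member with the smallest $\theta_i$. All other members are later neighbors of it. Greedy selection of displacements stops within $a_i$ steps, so $\mathcal G$ lies within $r_{m-1}$ of an affine space of dimension at most $a_i$. It is therefore covered by $C_0M^{a_i}$ sets of diameter at most $r_{m-1}$, where $C_0$ depends only on $d$.

Choose $M\ge2$ with $M^\epsilon\ge C_0$. Induction gives $|\mathcal G|\lesssim M^{m(a_i+\epsilon)}$. Applying this at the least level whose scale is at least $\operatorname{diam}\mathcal G$ proves (13).

Mutual $i$-neighbors are at distance at most $2R_i+1$. So (13) bounds the number of items that are never wide by $O(NR_1^{a_1+\epsilon})$. Also, wideness can occur at only $O(\log(R_1R_2))$ levels.

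**Step 4: counting above the first wide scale.** Group the remaining items by the first level $m$ at which they are wide for either index. By symmetry, consider those that are 2-wide at level $m$. Each has unit vectors $u_h=v_h/|v_h|$ for $1\le h\le a_2+1$. Partition the sphere into finitely many cells of diameter at most $\zeta$. Subdivide the items by the cells of these vectors and by the label of $y_1$. This produces $O(N\log(R_1R_2))$ groups in total.

Fix a group $\mathcal G$, and take the vectors $u_h$ of one member. Each is at distance at least $1/M$ from the span of its predecessors, and $|u_h\cdot\nu|\le2\zeta$ by (11). For small $\zeta$, the vectors $u_1,\dots,u_{a_2+1},\nu$ are therefore independent, with least singular value bounded below in terms of $M$ and $d$. Their span $E$ has codimension $d-a_2-2=a_1$.

Let $w$ be the displacement between two members, with $|w|\ge Hr_m$. Applying (12) at each of the two members gives $|u_h\cdot w|\le2\zeta|w|$ for all $h$. By (11), also $|\nu\cdot w|\le2\zeta|w|$. For sufficiently small $\zeta$, it follows that $|\pi_{E^\perp}w|\ge|w|/2$.

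Packing in $E^\perp$ now shows that $\mathcal G$ is covered by $O((1+R_1/r_m)^{a_1})$ balls of radius $Hr_m$. It is thus covered by a comparable number of sets of diameter at most $r_{m-1}$. No member is 1-wide below level $m$, so (13) gives

$$|\mathcal G|\lesssim(1+R_1/r_m)^{a_1}\min\{r_m,R_1\}^{a_1+\epsilon}\lesssim R_1^{a_1+\epsilon}.$$

The symmetric case gives $R_2^{a_2+\epsilon}$. Summing over the groups and renaming $\epsilon$ proves (10).

**Step 5: choosing the dimensions.** Put $\lambda=\kappa\log(R_1R_2)$ and $b_i=\lfloor\lambda/\log R_i\rfloor$. If $b_1+b_2<d-2$, there are integers $a>b_1$ and $b>b_2$ with $a+b=d-1$. Then

$$\log(R_1R_2)>\lambda(1/a+1/b)\ge\lambda/\kappa,$$

a contradiction. We may therefore choose $a_i\le b_i$ with $a_1+a_2=d-2$. Then $R_i^{a_i}\le(R_1R_2)^\kappa$ for both $i$. ∎

## D Upper Bounds in Theorems 1 and 2

**Very large covariances.** First take $j=d$ in (9). A class with $\Lambda\ge N^{2d}$ contributes $O(\Lambda^{-1/2}\log^d(2\Lambda))$. By (8), each $\Lambda$ admits $O(\log(2\Lambda))$ values of $\ell$. These classes contribute $O(1)$ in total, and we remove their points.

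For any choice of $j$, the remaining points form $O(\log^2(2N))$ classes, each with $\Lambda<N^{2d}$ and $L\lesssim\log(2N)$. We absorb logarithms and small powers of $\Lambda$ into $N^\epsilon$, where $\epsilon>0$ is arbitrary.

**All dimensions.** Take $j=\lceil d/(2k+1)\rceil$. Since $\Lambda\gtrsim\ell^2$, (9) bounds each class by

$$O\big(N^{j+\epsilon}\ell^{\,d-j(2k+1)}\big)=O(N^{j+\epsilon}).$$

Hence $\beta(d,k)\le\lceil d/(2k+1)\rceil$.

**Dimensions $d\le4k+2$.** Take $j=2$ and put $W=\Lambda/\ell^2\gtrsim1$. Since $d-2-2k\le2k$, (9) becomes

$$|\mathcal Y|\le N^2,\qquad\mathcal S(\text{class})\lesssim N^\epsilon|\mathcal Y|\,W^{-k}. \tag{14}$$

Lemma 3 gives each point of $\mathcal Y$ two witnesses $y_1,y_2$, possibly equal. They satisfy

$$|p-y_1||p-y_2|=\theta_1|p-y_1|^2+\theta_2|p-y_2|^2\lesssim\Lambda. \tag{15}$$

Label the witnesses by their cubes, and divide all lengths by $s=C_1\ell L$. The points of $\mathcal Y$ become 1-separated. For large $C_1$, properties 2–4 of Lemma 4 follow from Lemma 3 and (5).

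In these units, only $O(N)$ points have $\min_i|p-y_i|\le1$. Group the others by the powers of two $R_i$ with $R_i/2<1+|p-y_i|\le R_i$. By (15), $R_1R_2\lesssim W$, so there are $O(\log^2(2N))$ groups. Lemma 4 yields

$$|\mathcal Y|\lesssim N^{1+\epsilon}W^\kappa. \tag{16}$$

If $d\le4k+1$, then $\kappa\le(d-1)/4\le k$. By (14) and (16), $\mathrm{Vol}\lesssim N^{1+\epsilon}$.

If $d=4k+2$, then $\kappa(1-1/d)=k$. Combining the two bounds on $|\mathcal Y|$ gives

$$|\mathcal Y|\lesssim(N^{1+\epsilon}W^\kappa)^{1-1/d}(N^2)^{1/d}\le N^{1+1/d+\epsilon}W^k.$$

By (14), $\mathrm{Vol}\lesssim N^{1+1/d+\epsilon}$. Together with Section 4.2, this proves Theorem 1.

**Equal weights.** Only $d=4k+2$ remains. A heavy cube contains a sample point $y$ of posterior weight at least $e^{-L}/n\ge e^{-2L}$. Since the prior weights are equal,

$$|x-y|^2\le\operatorname{dist}(x,\operatorname{supp}P)^2+4L.$$

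The distances from $x$ to its two witnesses therefore differ by at most $2\sqrt L+2\sqrt d\le s$. After rescaling, this implies $R_1\asymp R_2$. Applying (10) with $a_1=a_2=2k$ gives $|\mathcal Y|\lesssim n^{1+\epsilon}W^k$. By (14), $\mathrm{Vol}\lesssim n^{1+\epsilon}$. Together with Section 4.2, this proves Theorem 2. ∎
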